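# Combinatorial Bandits that Make Strategic Arms Burn Their Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial multi-armed bandits in which each arm can inflate its reward signals, up to a budget, in order to be pulled more often. Known regret bounds are linear in the largest budget $B_{\max}$, and Dong, Li, Li and Wang conjectured that no algorithm can do better. We show that the conjecture fails when the arms play an equilibrium of the Stackelberg game that defines the problem. Our algorithm induces the arms to report each other's budgets and to burn their own before learning begins. With an exact oracle and a unique optimum, its regret in every Nash equilibrium is polylogarithmic in both the horizon $T$ and $B_{\max}$. With any approximation oracle and Lipschitz rewards, it is $\tilde O(\sqrt T)$ without a gap assumption. These bounds hold even when the budgets exceed $T$. We also determine what manipulation does cost. For a fixed number of arms and fixed gaps, the optimal regret is $\tilde\Theta(H)$ if arms know each other's budgets only up to an error $H$, and $\tilde\Theta(\min\{B_{\max},\sqrt{\varepsilon T}\})$ in $\varepsilon$-equilibria with $1\le\varepsilon\le B_{\max}/4\le T/8$.

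## 1 Introduction

Bandit algorithms choose which sellers are recommended, which workers are hired and which advertisements are shown. The arms in these applications have interests of their own, and they can spend resources to look better than they are. Feng, Parkes and Xu [8] modeled this by letting arm $i$ add a total of $B_i$ to its reward signals, with the aim of maximizing its number of pulls. Dong, Li, Li and Wang [6] extended the model to combinatorial multi-armed bandits (CMAB) and posed it as a Stackelberg game. The principal knows $B_{\max}$ and commits to an algorithm. The arms know each other's budgets and respond with an equilibrium.

Both papers prove regret bounds that are linear in the budgets, and so give nothing once the budgets are comparable to $T$. Feng et al. ask whether equilibrium play allows better bounds, and show that it does not for UCB. Dong et al. conjecture that no algorithm has regret sublinear in $B_{\max}$. However, the upper bounds in both papers hold for arbitrary manipulations, so they make no use of the arms' self-interest.

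In this paper we use it. Our algorithm, audited combinatorial UCB (ACUCB), makes no monetary payments and communicates only through pulls and reward signals. We prove the following.

- An equilibrium exists. With an exact oracle and a unique optimum, every equilibrium, pure or mixed, has regret $\mathrm{poly}(m,\log T,\log B_{\max})$ for $m$ arms and fixed gaps (Theorem 5). The arms need not know each other's means.
- With any approximation oracle and Lipschitz rewards, every $\varepsilon$-equilibrium has regret $\tilde O(\mathrm{poly}(m)\sqrt{(1+\varepsilon)T})$ (Theorem 6).
- If two arms have at least polylogarithmic budgets, a crude upper bound can replace knowledge of $B_{\max}$.
- Every algorithm that is robust to arbitrary manipulations has regret $\Omega(B_{\max})$ even in equilibrium (Theorem 7).

The conjecture is therefore true for arbitrary manipulations and false for equilibrium play. Theorem 7 also shows that our informational assumptions cannot simply be dropped.

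### 1.1 Motivating Examples

Suppose that sellers on a platform hold prepaid stocks of fake clicks, and that competitors know these stocks while the platform does not. The platform would like the stocks to be used up in a short trial whose data it then discards.

It cannot exclude every seller who spends nothing in the trial, because the best seller may have nothing to spend. It can ask competitors how much each seller should spend, but they may exaggerate to have a rival excluded. They may also all stay silent and keep their stocks.

Our algorithm answers each difficulty. If a seller spends much less than was claimed, nobody is recommended, so exaggeration does not pay. If one seller alone spends much more than was claimed, that seller receives all the traffic, so collective silence is unstable. Small bonuses reward spending and accurate claims. Neither drastic outcome occurs in equilibrium, except with very small probability.

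## 2 Related Work

We use the CMAB framework of Chen, Wang and Yuan [4], with nonlinear rewards and approximation oracles.

**Adversarial corruptions and attacks.** Corruption-robust algorithms pay linearly for the amount of corruption, in both ordinary [10, 15] and combinatorial [19] bandits. An attacker who can lower rewards defeats UCB with a logarithmic budget [13].

**Strategic manipulations.** The closest results are the $O(m\log T+mB_{\max})$ bound of [6] and the $O(m\log T+\sum_iB_i)$ bound of [8]. Braverman et al. [3] study arms that withhold rewards. They exhibit a conflict between adversarial and strategic guarantees, and they pay a scoring rule in bonus pulls, a device we borrow. Equilibrium guarantees are also known for costly effort [7] and misreported contexts [14]. Those models have no manipulation budgets.

**Implementation with evidence.** Cross-reporting goes back to Maskin [16]. Hurwicz, Maskin and Postlewaite [12] apply it to endowments that can be hidden but not overstated. Ben-Porath and Lipman [2] and Banerjee, Chen and Sun [1] treat general evidence, and the outline of our audit, which rewards both evidence and claims that match it, follows theirs. They have exact evidence, free messages and monetary transfers. Here evidence is noisy, messages consume it, and any unspent part remains useful in the subsequent game.

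**Privacy and incentives.** Combining differential privacy with a small incentive is an idea of [17, 18]. Our learning subroutine is a combinatorial form of the lazy private UCB of [11]; see also [5].

## 3 Problem Formulation

There are $m\ge2$ arms and a family $\mathcal S$ of feasible subsets that contains $\emptyset$ and all singletons. In [6], $\mathcal S$ consists of all subsets. Playing $\emptyset$ is called *idling*.

Each arm has a private *type* $(\nu_i,B_i)$. Here $\nu_i$ is a 1-sub-Gaussian reward distribution with mean $\mu_i\in[0,1]$, and $B_i\ge0$ is a budget. Types are drawn independently from finitely supported priors, which the arms know and the principal does not. Complete information is the special case of point priors. Optimal arms may have budgets too.

Let $B_{\max}$ be the largest possible budget. The *spread* $H$ bounds the difference between any two possible budgets of the same arm. Thus $H=0$ when arms know each other's budgets, as in [6]. The principal knows $H$ and some $\bar B\ge B_{\max}$. The notation $\tilde O$ hides polynomial factors in $\log T$ and $\log(\bar B+2)$.

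In round $t$ the principal plays $S_t\in\mathcal S$. Each $i\in S_t$ chooses $z_{i,t}\ge0$, subject to $\sum_tz_{i,t}\le B_i$, and then draws $x_{i,t}\sim\nu_i$ independently. The principal sees the *report* $x_{i,t}+z_{i,t}$. An arm's strategy may depend on its type, its own pull times, past rewards and manipulations, and a private random seed.

The expected reward $r_\mu(S)\in[0,1]$ satisfies the axioms of [4].

- **Monotonicity.** $r_\mu(S)$ is nondecreasing in $\mu$.
- **Bounded smoothness.** $|r_\mu(S)-r_{\mu'}(S)|\le f(\max_{i\in S}|\mu_i-\mu'_i|)$, where $f$ is continuous and strictly increasing with $f(0)=0$. The empty maximum is $0$.

**Definition 1 (Oracle and regret).** Let $\mathrm{OPT}_\mu=\max_{S\in\mathcal S}r_\mu(S)$. On input $\mu'$, an $(\alpha,\beta)$-oracle uses fresh randomness to return some $S\in\mathcal S$. With probability at least $\beta$ it *succeeds*, meaning that $r_{\mu'}(S)\ge\alpha\mathrm{OPT}_{\mu'}$. The regret is
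$$\mathbb E\Big[T\alpha\beta\,\mathrm{OPT}_\mu-\sum_{t=1}^Tr_\mu(S_t)\Big].$$

**Definition 2 (Equilibrium).** A strategy profile is an $\varepsilon$-equilibrium if no arm can raise its expected number of pulls by more than $\varepsilon$ by changing its strategy. An equilibrium is a $0$-equilibrium.

We bound the regret of every equilibrium. We do not claim that dominant strategies exist.

Let $\Delta_{\min}$ be the least positive value of $\alpha\mathrm{OPT}_\mu-r_\mu(S)$ over feasible sets and possible types, or $1$ if there is none. Fix $\delta\in(0,1]$ with $f(\delta)\le\Delta_{\min}$. The algorithm does not know $\delta$. Put
$$L=5\ln T,\qquad \theta=2+\sqrt{2L},\qquad \ell=\lceil\log_2(\bar B+2)\rceil,\qquad n=(m-1)\ell+2 .$$
Call an arm *rich* if all its possible budgets are at least $4n\theta$. The algorithm also takes a default claim $d_0\in[0,\bar B]$.

**Assumption 3.** Either $|d_0-B_{\max}|\le H$, or at least two arms are rich.

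In the model of [6], the assumption holds for every budget profile with $d_0=\bar B=B_{\max}$ and $H=0$.

## 4 Audited Combinatorial UCB

The algorithm has an *exact* variant, which uses $\varepsilon=0$, and a *general* variant, which accepts any $\varepsilon\ge0$. Its parameters are
$$w=n\theta+H+1,\qquad \tau=20w,\qquad Z=6m\ell,\qquad K=\lceil\log_2T\rceil,\qquad\bar\varepsilon=\varepsilon+1/T,$$
$$A=\big\lceil16m\sqrt{K\bar\varepsilon T}\,\big\rceil,\qquad \lambda=\frac{32m\tau Z}{\kappa},\qquad T'=\Big\lfloor\frac{T-2mn-mAZ}{3}\Big\rfloor .$$
Here $\kappa=1$ in the exact variant and $\kappa=\min\{1,m\sqrt{\tau Z/T}\}$ in the general variant. If $T'<1$, the algorithm idles and our bounds are trivial, so assume $T'\ge1$.

**The audit.** Each arm $j$ in turn is pulled alone $n$ times. The principal adds independent $\mathrm{Unif}[-1,1]$ noise to the reports, obtaining $y_{j,1},\dots,y_{j,n}$, and records the bits $\mathbb 1\{y_{j,k}\ge\theta\}$. Each pull occupies one round of a two-round block, and the other round is idle. The second round is used exactly when the arm's previous bit was 1, so the arm learns which bits were recorded.

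The first $(m-1)\ell$ bits encode a *claim* $d_{ji}\in\{0,\dots,2^\ell-1\}$ about each rival $i\neq j$. Arm $j$ is *heard* if
$$y_{j,n-1}\ge\theta\qquad\text{and}\qquad\sum_{k\le n-1}y_{j,k}\ge3n\theta .$$
If it is not heard, its claims are replaced by $d_0$.

Let $Y_i=\sum_{k\le n}y_{i,k}$, which estimates the amount that arm $i$ spent. Let $d_i$ be the largest claim about $i$ by a heard rival, or $d_0$ if no rival is heard. Arm $i$ is *low* if $Y_i<d_i-\tau$, *high* if $Y_i>d_i+\tau$, and *matched* otherwise.

**The scores.** Define
$$\Psi(x)=\int_0^x\frac{du}{\max\{|u|,\tau\}},\qquad \Phi(x)=\ln\frac{\max\{|x|,2w\}}{2w}.$$
Arm $i$ receives a spending score and a claim penalty,
$$\psi_i=\sum_{j\ne i}\Psi(Y_i-d_{ji}),\qquad \phi_i=\begin{cases}\sum_{j\ne i}\Phi(Y_j-d_{ij})&\text{if $i$ is heard,}\\ m\ell&\text{otherwise.}\end{cases}$$
Write $\langle x\rangle$ for $1/2+x/Z$ clipped to $[0,1]$.

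**Private CUCB.** This subroutine splits each arm's reports into consecutive batches of sizes $1,2,4,\dots$. All indices start at 1. When an arm completes a batch of size $k$, its index becomes
$$\frac{\text{batch sum}+\mathrm{Laplace}(\lambda)}{k}+c(k),\qquad c(k)=\sqrt{\frac{2L}{k}}+\frac{\lambda L}{k},$$
clipped to $[0,1]$. In each round the subroutine calls the oracle on the indices and plays its answer.

> **Algorithm 1: ACUCB**
>
> 1. **Audit** ($2mn$ rounds). Run the audit and compute the scores.
> 2. **Main phase** ($3T'$ rounds).
>    - If all arms are matched, alternate between two independent copies of private CUCB, for $T'$ rounds each. Let $U_t$ and $U'_t$ be their $t$-th sets. Then, for $t=1,\dots,T'$, replay $U_t$ unless $t$ is a *payment step*. At a payment step, draw a uniformly random arm $i$ and pull it alone with probability $\langle\psi_i\rangle$.
>    - If one arm is high and all others are matched, pull that arm alone throughout.
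>    - Otherwise idle.
> 3. **Bonus** ($mAZ$ rounds). Give each arm $i$ a block of $AZ$ rounds. In each of them, pull it alone with probability $\langle\psi_i-\phi_i\rangle$.
>
> All other rounds are idle. In the exact variant, $t$ is a payment step when $U_t\ne U'_t$. In the general variant, each $t$ is a payment step independently with probability $\kappa$.

The following lemma says that the audit removes almost all of the budgets.

**Lemma 4.** Under Assumption 3, in every $\varepsilon$-equilibrium, with probability at least $1-(A+m+1)/T$, every arm is matched and has at most $w$ budget left after the audit.

It leads to our two main theorems.

**Theorem 5.** Suppose Assumption 3 holds, $\alpha=\beta=1$, and the optimal set is unique for each type profile. The exact variant of ACUCB has an equilibrium, and in every equilibrium its regret is
$$O\!\left(\frac{m\log T}{\delta^2}+\frac{m^3\ell\,\big(m\ell\sqrt{\log T}+H\big)\log T}{\delta}\right),\qquad \ell=\lceil\log_2(\bar B+2)\rceil .$$

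**Theorem 6.** Suppose Assumption 3 holds, and let $V=m^3\sqrt{(1+H+\varepsilon)T}$. With any $(\alpha,\beta)$-oracle, the general variant of ACUCB has an equilibrium, and in every $\varepsilon$-equilibrium its regret is $\tilde O(m/\delta^2+V/\delta)$. If $f(x)=\Gamma x$ with $\Gamma\ge1$, the regret is also $\tilde O(\Gamma V)$, whatever the gaps.

*Proof sketch.* In the main phase an arm weakly prefers high to matched, and matched to low. Keeping budget can therefore help only if the arm is matched either way. The Laplace noise limits the value of the small amount that can then be kept. In the exact variant, this value is controlled by the number of disagreements between the two copies. Paying at disagreements therefore outweighs it, without knowledge of the gap.

The logarithmic scores ensure that whenever a claim is far from the truth, either its author gains by correcting it or its subject gains by spending more. So claims are accurate with probability at least $1/2$. By independence, keeping more than $w$ is then rare, and this in turn makes inaccurate claims rare. On the remaining event, the main phase behaves like unmanipulated private CUCB. Appendix A gives the complete proofs. ∎

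## 5 Lower Bounds for Equilibrium Regret

Let $1\le B\le T/2$ be an integer. In this section at most one arm is pulled per round, $r_\mu(\{i\})=\mu_i$, $r_\mu(\emptyset)=0$, and $\alpha=\beta=1$. Write $(\mu,b)$ for the type with constant reward $\mu$ and budget $b$. Consider the environments
$$\mathcal I=\big((0,B),(\tfrac12,0),(0,B)\big),\qquad \mathcal J=\big((1,0),(\tfrac12,0),(0,B)\big).$$
Both have $H=0$ and $B_{\max}=B$.

**Theorem 7.** The following hold for every algorithm.

(a) *Robustness.* If its regret in $\mathcal J$ is at most $T/8$ against all strategies, then every equilibrium of $\mathcal I$ has regret at least $B/4$.

(b) *Secret budgets.* For each integer $1\le H\le B$, there is an environment with spread $H$ and $B_{\max}=B$ in which every equilibrium has regret at least $H/8$.

(c) *Approximate equilibria.* Let $0<\varepsilon\le B/4$. If $\mathcal I$ has an $\varepsilon$-equilibrium, and all $\varepsilon$-equilibria of $\mathcal I$ and $\mathcal J$ have regret at most $R$, then $R\ge\min\{B/8,\sqrt{\varepsilon T}/4\}$.

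(d) *An unannounced lone manipulator.* If its regret is at most $T/8$ whenever all budgets are zero, then there is an environment with budgets $(B,0,0)$ in which every equilibrium has regret at least $B/4$.

(e) *No idling.* If it must pull one of two arms in every round, then there is an environment with $H=0$ and $B_{\max}=B$ in which every equilibrium has regret at least $B/2$.

For fixed $m$ and fixed gaps, part (b) shows that the dependence on $H$ in Theorem 5 is optimal up to logarithmic factors. For $H=0$ and $\varepsilon\ge1$, part (c) is matched up to such factors by the better of Theorem 6 and an algorithm with regret $\tilde O(B_{\max})$. One such algorithm is private CUCB with $\lambda=mB_{\max}$, by Lemmas 8 and 9 below. Parts (d) and (e) show that Assumption 3 and the option to idle cannot be dropped in general.

## 6 Conclusion

When arms are self-interested, the principal pays for the part of each budget that rivals do not know, and only polylogarithmically for the rest. This guarantee requires giving up robustness to arbitrary behavior, by Theorem 7(a), and it weakens at the rate $\sqrt{\varepsilon T}$ as the arms become less precise. Our polynomial dependence on $m$ is not optimized. The audit also needs reports to be unbounded above, as they are in [6]. Capped reports and coalitions of arms are not covered.

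## A Regret Analysis of ACUCB

An arm's *audit data* are its type, its seed, and its $n$ audit noises. Each audit noise is a true reward plus the principal's uniform noise. These data are independent across arms. Given the arm's strategy, they determine its audit reports and its *leftover* $b_i$, the budget it has after the audit. When we compare two strategies, we run them on the same data.

### A.1 Private CUCB

Condition on audit data for which all arms are matched. The *transcript* consists of the noisy batch sums and oracle answers of both copies, together with the set of payment steps. Let $Q_0$ be its law when nobody manipulates after the audit. Under $Q_0$ the two copies are independent and identically distributed.

**Lemma 8.** Switching off the manipulations of arm $i$ after the audit changes the density of the transcript by a factor in $[e^{-b_i/\lambda},e^{b_i/\lambda}]$.

*Proof.* Condition also on all true rewards. Every manipulation is then a function of the earlier part of the transcript. The density is a product of oracle probabilities, payment-step probabilities and Laplace densities. At a fixed transcript, the switch moves only the centers of arm $i$'s Laplace densities, by at most $b_i$ in total. The Laplace log-density is $1/\lambda$-Lipschitz. Averaging over the rewards preserves the bound. ∎

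For $\gamma\in(0,1]$, call a set $S$ *$\gamma$-good* if $r_\mu(S)>\alpha\mathrm{OPT}_\mu-f(\gamma)$.

**Lemma 9.** Under $Q_0$, the expected number of rounds of one copy in which the oracle succeeds but its answer is not $\gamma$-good is at most
$$N(\gamma)=m(4k_0+1)+1,\qquad k_0=32L/\gamma^2+4\lambda L/\gamma .$$

*Proof.* By the sub-Gaussian and Laplace tail bounds, the noisy mean of a batch of size $k$ is within $c(k)$ of $\mu_i$, except with probability $3e^{-L}$. There are at most $mT\le T^2$ batches, so failures contribute at most 1 to the expectation.

Otherwise the index vector satisfies $\bar\mu\ge\mu$, and $\bar\mu_i\le\mu_i+2c(k)$ if the last completed batch of arm $i$ has size $k$. After $4k_0$ pulls we have $k>k_0$, and hence $2c(k)<\gamma$. If the oracle succeeds with a set $S$ whose arms all have that many pulls, then
$$\alpha\mathrm{OPT}_\mu\le\alpha\mathrm{OPT}_{\bar\mu}\le r_{\bar\mu}(S)<r_\mu(S)+f(\gamma).$$
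At most $m(4k_0+1)$ rounds involve an arm with fewer pulls. ∎

### A.2 The scores

**Lemma 10.** Let $b\ge0$ and $|Y+b-h|\le w$. For real $d$, put $x=Y-d$ and $J=\Psi(x+b)-\Psi(x)$.

(i) If $b>w$ and $\min\{|x|,|x+b|\}\le\tau$, then $J\ge1/21$.

(ii) $\Phi(Y-d)-\Phi(Y-h)+35J\ge\frac12\mathbb 1\{|d-h|>10w\}$.

*Proof.* (i) The interval $[x,x+b]$ contains a subinterval of length $w$ on which $|u|\le\tau+w=21w$.

(ii) Let $X=\max\{|x|,2w\}$. For $u\in[x,x+b]$ we have $\max\{|u|,\tau\}\le10X+(u-x)$. Hence $J\ge\ln(1+b/(10X))$. Since $|Y-h|\le b+w$,
$$\Phi(Y-h)-\Phi(x)\le\ln\frac{\max\{b+w,2w\}}{X}\le\ln\Big(1+\frac bX\Big)\le10J. \tag{1}$$
This proves the claim unless $|d-h|>10w$ and $J<1/50$. In that case $b\le10X(e^{1/50}-1)\le X/4$. Also $10w<|d-h|\le X+b+w$, so $X>7w$. The first inequality in (1) then gives $\Phi(x)-\Phi(Y-h)\ge\ln2>1/2$. ∎

### A.3 Two deviations

With probability at least $1-2T^{-4}$, every audit noise has absolute value less than $\theta$. **Throughout A.3 and A.4 we condition on this event.** The arms' data remain independent. Conditioning changes any expected number of pulls by at most $2T^{-3}$. So an $\varepsilon$-equilibrium $\sigma$ is an $\varepsilon_0$-equilibrium of the conditioned game, where $\varepsilon_0=\varepsilon+4T^{-3}$.

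A manipulation of $0$ now produces the bit 0, and a manipulation of at least $2\theta$ produces the bit 1. Let $h_i$ be the integer part of the smallest possible budget of arm $i$. Then
$$|Y_i+b_i-h_i|\le w. \tag{2}$$
Also $|Y_i-d_{ji}|\le2^\ell+w$, so every $\Phi$ term is at most $\ell$ and every $\Psi$ term is at most $2\ell$ in absolute value. No score is clipped, and the expected bonus of arm $i$ is
$$AZ/2+A(\psi_i-\phi_i). \tag{3}$$

Let $\sigma_i^+$ follow $\sigma_i$, except that it spends all remaining budget on the last audit pull. This raises $\psi_i$ by
$$J_i=\sum_{j\ne i}\big[\Psi(Y_i+b_i-d_{ji})-\Psi(Y_i-d_{ji})\big].$$
Every term is nonnegative, and at least one has $d_{ji}=d_i$.

**Lemma 11 (Spending everything).** Given all audit data, switching from $\sigma_i$ to $\sigma_i^+$ raises the expected number of pulls of $i$ by at least $AJ_i-T\mathbb 1_E$. In the general variant $E$ is empty. In the exact variant, $E$ is the event that, under $\sigma$, all arms are matched, $b_i\le2\tau$, and some $b_k>2\tau$.

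*Proof.* The switch does not change any claim, who is heard, $\phi_i$, or whether another arm is matched. By (3), the bonus rises by $AJ_i$. It remains to show that $i$ loses nothing in the main phase outside $E$.

If another arm is unmatched, $i$ gets no main-phase pulls in either case. Otherwise it gets $0$ when low, between $0$ and $3T'$ when matched, and $3T'$ when high. So we may assume that all arms are matched both before and after the switch. Then $b_i\le2\tau$, and $p=\langle\psi_i\rangle$ rises by at least $b_i/(\tau Z)$.

Let $Q$ and $Q'$ be the transcript laws before and after the switch. Let $D$ count the payment steps, and let $G$ count the main-phase pulls of $i$ outside them. Put $W=G+pD/m$, using the original $p$. By Lemma 8 and $e^{b_i/\lambda}-1\le2b_i/\lambda$, for any constant $g$ the main-phase gain is at least
$$\frac{b_i}{m\tau Z}\,\mathbb E_{Q'}D-\frac{2b_i}{\lambda}\,\mathbb E_{Q'}|W-g| .$$
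By the choice of $\lambda$, it suffices to find $g$ with
$$\mathbb E_{Q'}|W-g|\le16\,\mathbb E_{Q'}D/\kappa. \tag{4}$$

In the general variant, $g=0$ works because $W\le3T'$ and $\mathbb E_{Q'}D=\kappa T'$.

In the exact variant, let $p_t=Q_0(i\in U_t)$, $a_t=\mathbb 1\{p_t\ge1/2\}$ and $g=3\sum_ta_t$. Then
$$|W-g|\le D+\sum_t\Big(2\,|\mathbb 1\{i\in U_t\}-a_t|+|\mathbb 1\{i\in U'_t\}-a_t|\Big).$$
Under $Q_0$, each absolute value in the $t$-th summand has mean
$$\min\{p_t,1-p_t\}\le2p_t(1-p_t)\le Q_0(U_t\ne U'_t).$$
Thus $\mathbb E_{Q_0}|W-g|\le4\,\mathbb E_{Q_0}D$. Outside $E$ all leftovers are at most $2\tau$. By Lemma 8, $Q'$ and $Q_0$ are then within a factor $e^{2m\tau/\lambda}\le2$ of each other. This gives (4). ∎

The *message* $M_j$ is the vector of arm $j$'s claims if it is heard, and $\bot$ otherwise. Write $\phi_j(M)$ for the penalty of message $M$. For fixed $M$, it depends only on the rivals' data. A message is *accurate* if it is not $\bot$ and $|d_{ji}-h_i|\le10w$ for all $i\ne j$.

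Let $\Omega_j$ be the event that $B_j$ plus the first $n-1$ audit noises of $j$ is at least $3n\theta$. It does not depend on the strategy. Arm $j$ can be heard only on $\Omega_j$. Moreover, $\Omega_j$ implies $B_j>2n\theta$, and it always holds if $j$ is rich.

Say that $j$ *errs* if $\Omega_j$ holds and $M_j$ is not accurate. Say that $i$ *hides* if $b_i>w$. Both events refer to the profile $\sigma$.

**Lemma 12 (Repairing a message).** Let $\mathcal G$ be a nonempty set of accurate messages. Arm $j$ has a strategy $\sigma_j^{\mathcal G}$ with the following properties, given all audit data.

- If $\Omega_j$ fails or $M_j\in\mathcal G$, it earns the same as $\sigma_j^+$.
- Otherwise it sends some $M'\in\mathcal G$, determined by $j$'s own data, and its gain over $\sigma_j^+$ is at least
$$A\big(\phi_j(M_j)-\phi_j(M')\big)-T\,\mathbb 1\{\text{some rival hides and is matched under }\sigma\}.$$

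*Proof.* Types with $B_j\le2n\theta$ play $\sigma_j^+$. Other types simulate $\sigma_j$ during the $n-2$ claim pulls. If both values of the next bit can be completed to a message in $\mathcal G$, they use the manipulation of $\sigma_j$, capped at $2\theta$. If only one can, they force it with a manipulation of $0$ or $2\theta$. On pull $n-1$ they spend all that remains, which exceeds $2\theta$.

The arm is then heard exactly on $\Omega_j$, and its claims lie in $\mathcal G$. Capping does not change a bit. So if $M_j\in\mathcal G$, induction on the bits shows that the message is unchanged.

Both $\sigma_j^{\mathcal G}$ and $\sigma_j^+$ spend everything, so they give the same $Y_j$, $d_j$ and $\psi_j$, and no leftover. The rivals' own audit histories are also the same. Hence $j$'s expected number of main-phase pulls is $X\cdot\mathbb 1\{\text{all rivals are matched}\}$, with the same $X\in[0,T]$ for both strategies. With (3), this proves the first property.

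For the second, suppose rival $i$ is matched under $\sigma$ and does not hide. By (2), $|Y_i-h_i|\le2w$, so the new claim about $i$ is within $12w\le\tau$ of $Y_i$. Every other heard claim about $i$ is at most $Y_i+\tau$. So $i$ remains matched, and (3) gives the bound. ∎

### A.4 Proof of Lemma 4

Put $\eta=T\bar\varepsilon/A^2\le1/(256m^2K)$. Since $T'\ge1$, we have $\ell A\le T$ and $T\ge12$. We first note that
$$\text{if no rival of $i$ errs, then }|d_i-h_i|\le10w. \tag{5}$$
If some rival is heard, this holds because every heard rival is accurate. If none is heard, then no rival is rich, so Assumption 3 gives $|d_0-B_{\max}|\le H$. In that case $0\le B_{\max}-h_i\le4n\theta+H+1$, so $|d_0-h_i|\le4w$.

**Step 1: $\mathbb EJ_i\le\bar\varepsilon/A$, and $\sigma_i^+$ is within $\bar\varepsilon$ of a best response.**

In the general variant this follows from Lemma 11 and $\varepsilon_0\le\bar\varepsilon$.

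In the exact variant, $\varepsilon_0=4T^{-3}$. Let arm $k$ switch to $\sigma_k^+$ only when its leftover would exceed $2\tau$, which it knows at its last audit pull. By Lemmas 11 and 10(i),
$$\tfrac{A}{21}\,\mathbb P(\text{all arms are matched and }b_k>2\tau)\le\varepsilon_0 .$$
Hence $\mathbb P(E)\le21m\varepsilon_0/A\le2\varepsilon_0$. So $\sigma_i^+$ gains at least $A\,\mathbb EJ_i-2T\varepsilon_0$ over $\sigma_i$. Both claims follow from $(2T+1)\varepsilon_0\le1/T$.

**Step 2: with probability at least $1/2$, no arm errs.**

Apply Lemma 12 with $\mathcal G=\{h\}$, where $h=(h_i)_{i\ne j}$. On $\Omega_j$,
$$\phi_j(M_j)-\phi_j(h)\ge\tfrac12\mathbb 1\{j\text{ errs}\}-35\sum_iJ_i .$$
For $M_j\ne\bot$, this is Lemma 10(ii) summed over the rivals. For $M_j=\bot$, the left side is at least $m\ell-(m-1)\ell\ge1$.

By Lemma 10(i), the probability that some arm hides and is matched is at most $21\sum_i\mathbb EJ_i$. Step 1 therefore gives
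$$\bar\varepsilon\ge\tfrac A2\,\mathbb P(j\text{ errs})-35m\bar\varepsilon-21mT\bar\varepsilon/A .$$
Since $A\le T$, we get $\mathbb P(j\text{ errs})\le114m\eta\le1/(2m)$.

**Step 3: hiding is rare.**

If $i$ hides and no rival errs, then $|Y_i+b_i-d_i|\le11w$ by (2) and (5). So $J_i\ge1/21$ by Lemma 10(i). Whether $i$ hides is independent of whether its rivals err. Steps 1 and 2 thus give $\mathbb P(i\text{ hides})\le42\bar\varepsilon/A$. For $q=\sum_i\mathbb P(i\text{ hides})$, it follows that
$$Tq/A\le42m\eta\le\frac1{4K},\qquad \ell q\le\frac14. \tag{6}$$

**Step 4: erring is rare.**

Fix $j$ and let $v(M)=\mathbb E\phi_j(M)$ for each fixed message $M$. If $i$ does not hide, then $\Phi(Y_i-h_i)=0$, while $\Phi(Y_i-d)\ge\ln4$ whenever $|d-h_i|>10w$. So $v(h)\le\ell q\le1/4$. Every inaccurate $M\neq\bot$ has $v(M)\ge(1-q)\ln4>1$, and also $v(\bot)=m\ell>1$.

For $s\in[1/4,3/4]$, the set $\mathcal G_s=\{M:v(M)\le s\}$ is therefore nonempty and contains only accurate messages. Let $F(s)=\mathbb P(\Omega_j,\ v(M_j)>s)$. Apply Lemma 12 to $\mathcal G_s$, condition on $j$'s data, and average over the rivals' independent data. The gain is at least $A(v(M_j)-s)-Tq$ on the event defining $F(s)$, and it is zero elsewhere. By Step 1 and (6),
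$$\frac{\bar\varepsilon}{A}\ge\frac1{2K}F\Big(s+\frac1{2K}\Big)-\frac1{4K}F(s).$$
Equivalently, $F(s+\frac1{2K})\le F(s)/2+2K\bar\varepsilon/A$. Iterating $K$ times from $s=1/4$ gives
$$\mathbb P(j\text{ errs})\le F(3/4)\le1/T+4K\bar\varepsilon/A .$$

**Conclusion.** The probability that some arm errs or hides is at most
$$m/T+46mK\bar\varepsilon/A\le(m+A)/T .$$
Otherwise every $b_i\le w$, and every arm is matched by (2) and (5). Removing the conditioning adds at most $1/T$ to the failure probability. ∎

### A.5 Regret bounds in Theorems 5 and 6

Failure of the event in Lemma 4 contributes at most $A+m+1$ to the regret. Condition on audit data in that event. By Lemma 8, the transcript law is within a factor $e^{mw/\lambda}\le2$ of $Q_0$.

Each copy has at least $\beta T'$ oracle successes in expectation. By Lemma 9, it plays at least $\beta T'-2N(\gamma)$ sets that are $\gamma$-good, in expectation. The replay loses at most $D$ of these, where $D$ counts payment steps. So the expected number of $\gamma$-good rounds is at least $\beta T-R(\gamma)$, where
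$$R(\gamma)=(2mn+mAZ+2)+6N(\gamma)+\mathbb ED .$$
A $\delta$-good set earns at least $\alpha\mathrm{OPT}_\mu$, and all rewards lie in $[0,1]$. Hence the conditional regret is at most $R(\delta)$.

*Theorem 5.* The oracle always succeeds, and only one set is $\delta$-good. Every disagreement involves another set, so $\mathbb ED\le4N(\delta)$. The bound follows from
$$mAZ=O\big(m^3\ell\sqrt{\log T}\big),\qquad \lambda=O\big(m^2\ell\,(m\ell\sqrt{\log T}+H)\big).$$

*Theorem 6.* We have $m\sqrt{\tau ZT}=\tilde O(V)$. If $\kappa=1$, this quantity is at least $T$ and the claims are trivial. Otherwise $\mathbb ED\le m\sqrt{\tau ZT}$ and $m\lambda=32m\sqrt{\tau ZT}$. Also $mAZ=\tilde O(V)$. Hence $R(\gamma)=\tilde O(m/\gamma^2+V/\gamma)$, which gives the first bound.

For $f(x)=\Gamma x$, use
$$r_\mu(S)\ge\int_0^{\alpha\mathrm{OPT}_\mu}\mathbb 1\{S\text{ is }(u/\Gamma)\text{-good}\}\,du .$$
The conditional regret is then at most
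$$\int_0^1\min\{T,R(u/\Gamma)\}\,du=\tilde O\big(\Gamma\sqrt{mT}+\Gamma V\big)=\tilde O(\Gamma V).\qquad∎$$

### A.6 Existence of an equilibrium

We use the following consequence of Glicksberg's fixed point theorem [9]. A game with finitely many players has a Nash equilibrium if its strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is continuous and is affine in the player's own strategy.

Fix an arm and a type $(\nu,B)$. For a pull pattern $a\in\{0,1\}^t$ with $t\le T$, a strategy induces a law $\pi_a$ of the arm's manipulations and rewards when that pattern is imposed. A family $(\pi_a)$ arises from a strategy if and only if:

- the manipulations are nonnegative and sum to at most $B$;
- $\pi_{a0}=\pi_a$, and $\pi_{a1}$ has marginal $\pi_a$;
- under $\pi_{a1}$, the last reward has law $\nu$ and is independent of all other coordinates.

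Sufficiency follows by taking conditional laws. These conditions define a convex, tight and weakly closed set, which is therefore weakly compact. An arm's strategy set is the product of these sets over its finitely many types.

Given the types, a sequence of played sets with pull patterns $a_1,\dots,a_m$ has probability $\int g\,d\pi_{1,a_1}\cdots d\pi_{m,a_m}$. Here $g$ is the probability that the principal plays this sequence when fed the given reports. For a fixed sequence and a fixed branch of the main phase, the principal uses only fixed sums of reports, each after adding independent noise that has a density. Translation is continuous in $L^1$, so $g$ is bounded and continuous. The payoffs are therefore continuous and affine in each arm's family, and an equilibrium exists. ∎

## B Lower Bounds on the Equilibrium Regret

*Proof of Theorem 7.* We begin with an imitation argument. Let arms 2 and 3 have means $1/2$ and $0$, fix their strategies, and let $k\le T/2$ be a positive integer.

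> (∗) If the regret is at most $T/8$ when arm 1 has type $(1,0)$, then type $(0,k)$ can obtain at least $k/2$ expected pulls.

Indeed, pulling type $(1,0)$ fewer than $k$ times costs at least $T/4$, so it is pulled $k$ times with probability at least $1/2$. Type $(0,k)$ can add 1 to each of its first $k$ reports. The two interactions then coincide through its $k$-th pull, which proves (∗). Note that each pull of type $(0,k)$ costs the principal $1/2$.

(a) Apply (∗) with $k=B$ to the strategies of arms 2 and 3 in an equilibrium of $\mathcal I$. Arm 1 gets at least $B/2$ pulls in that equilibrium.

(b) Let arm 1 have type $(1,0)$ or $(0,H)$ with equal probability, and let the other arms be as in $\mathcal I$. If the equilibrium regret exceeds $T/16\ge H/8$, we are done. Otherwise (∗) applies with $k=H$, and the regret is at least $\frac12\cdot\frac H2\cdot\frac12$.

(c) Suppose $R<B/8$, and let $\sigma$ be an $\varepsilon$-equilibrium of $\mathcal I$. No strategy gives arm 1 more than $2R+\varepsilon<B/2$ pulls. By (∗), the regret in $\mathcal J$ exceeds $T/8$ when arm 3 plays $\sigma_3$.

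In $\mathcal J$, only arm 3 has any choice. Let $\pi$ be within $\varepsilon/2$ of the supremum $u^*$ of its payoff. Then $\pi$ is an $\varepsilon$-equilibrium. Each pull of arm 3 costs 1, so $u^*\le R+\varepsilon/2$.

Let arm 3 play $\sigma_3$ with probability $q=\min\{1,\varepsilon/(2R)\}$, and $\pi$ otherwise. It loses at most $(1-q)\varepsilon/2+qu^*\le\varepsilon$, so this is also an $\varepsilon$-equilibrium. Hence $R\ge qT/8$. Since $R<T/8$, we have $q<1$, and so $R^2\ge\varepsilon T/16$.

(d) Use the environment $((0,B),(\frac12,0),(0,0))$. When arm 1 is replaced by $(1,0)$, all budgets are zero, so (∗) applies with $k=B$.

(e) Feed the algorithm the report 1 in every round. Since $T\ge2B$, some arm is pulled at least $B$ times with probability at least $1/2$. Give that arm type $(0,B)$ and the other arm type $(1,0)$. By imitation, the former gets at least $B/2$ expected pulls in every equilibrium, and each costs 1. ∎
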